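\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\rmse}{rmse}

\begin{document}

\title{The Least Bias of a Smooth or Non-Disclosing\\ Estimate of the Distribution Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional masking provides two estimators of a distribution curve. One is unbiased but relies on true values being released, and the other is smooth but biased. We find how small the bias can be when smoothness or protection of the values is required. Bias and root mean squared error (r.m.s.e.) are taken in the worst case over all points and all continuous distributions on $[0,1]$. Among continuous estimators with r.m.s.e.\ $O(n^{-1/2})$, the least bias has order $1/(n\log n)$, which is below the order $1/n$ given by interpolation. The same order is optimal over all masking methods under which, for uniform data, a value can be guessed to within $d$ with probability only $d^{1-o(1)}$. If this protection must cover groups of up to $k\le\sqrt n-1$ nearly equal values, the least bias at r.m.s.e.\ $n^{-1/2}$ has order
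\[
\frac{k}{2n}\min\Big\{1,\frac{k}{\log n}\Big\}.
\]
This expression is asymptotically exact when $k\to\infty$ and $k/\log n$ tends to $0$ or $\infty$. An estimator that is itself a distribution function cannot go below order $k/n$.
\end{abstract}

\section{Introduction}

An agency that publishes a sensitive numerical variable wants its users to be able to estimate the distribution curve. It is natural to ask that the estimate
\begin{enumerate}
\item[(i)] be unbiased, whatever the distribution of the data;
\item[(ii)] be smooth;
\item[(iii)] be computable from a release that gives away no individual value.
\end{enumerate}
Ghatak and Roy (2018) \cite{GR} combined data swapping \cite{DR} with noise addition \cite{Fu} in a method called conditional masking. They derived an unbiased estimator $T_1$ and a smooth, biased estimator $T_b$. Their release still contains true values, attached to other individuals, and $T_1$ jumps at each of them. We ask how much of (i) must be given up for (ii) or (iii) when both the masking method and the estimator can be chosen freely. Bias deserves separate study because it is the part of the error that remains when estimates from many independent releases are averaged.

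Rosenblatt (1956) \cite{Ro} showed that a density has no unbiased estimator. For the distribution curve, Read (1972) \cite{Re} studied interpolation between the order statistics, and Zieli\'nski (2007) \cite{Zi} obtained uniform guarantees for a kernel estimator whose bandwidth is the smallest spacing. Such estimators stay within $O(1/n)$ of the empirical distribution function, so their bias is $O(1/n)$ for all continuous distributions. We know of no smaller uniform bound for a continuous estimator, and of no earlier lower bound.

For data with additive noise, Dattner, Goldenshluger and Juditsky (2011) \cite{DGJ} found minimax rates under smoothness assumptions. Mynbaev, Martins-Filho and Brown (2026) \cite{MMB} proved asymptotic unbiasedness without assuming a density. Under differential privacy, Bun, Nissim, Stemmer and Vadhan (2015) \cite{BNSV} showed that distribution-free estimation of the curve on a continuous domain is impossible, and Kamath et al.\ (2023) \cite{KM} proved a trade-off between bias, accuracy and privacy for the mean. We use the less demanding measure of disclosure in \cite{GR}, the probability of guessing a value to within $d$.

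In this paper we show that, at r.m.s.e.\ of order $n^{-1/2}$, each of (ii) and (iii) costs a bias of order exactly $1/(n\log n)$. We then find the cost of protecting groups of $k$ records. It grows like $k^2$ until $k$ reaches $\log n$ and like $k$ afterwards, and we obtain the leading constant on both sides for growing $k$. The lower bounds allow the masking to act on the whole data-set at once and the estimator to be nonlinear.

Several of the tools are borrowed. The release we use is the recursive histogram of Chawla et al.\ (2005) \cite{CD}; our contribution is the estimator computed from it. Signed nearest-neighbour weights are a known way to cancel bias, as in Samworth (2012) \cite{Sa}. Gaining a factor $\log n$ by polynomial approximation is familiar from the estimation of entropy and of unseen species \cite{JV,WY,OSW}, and Polyanskiy, Suresh and Wu (2017) \cite{PSW} used the three-lines theorem to balance bias against variance. Our treatment of a zero of high order follows the theory of incomplete polynomials begun by Lorentz (1977) \cite{Lo}.

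Section 2 sets up the problem and states the theorems. Section 3 applies them to conditional masking, and Section 4 discusses what remains open. The proofs of the theorems are in the Appendix.

\section{Basic Problem}

Let $X_1,\dots,X_n$ be i.i.d.\ with an unknown continuous distribution function $G$ on $[0,1]$, and let $G_n$ be their empirical distribution function. A \emph{masking method} is any randomized map from the data-set to a release $Z$. An \emph{estimator} is a curve $T(x)$ computed from $Z$. Any randomness used by the analyst is counted as part of $Z$. Taking $Z$ to be the data themselves is allowed unless we impose a condition on disclosure. Put
\[
\bias(T)=\sup_{G,x}|E\,T(x)-G(x)|,\qquad
\rmse(T)=\sup_{G,x}\big\{E(T(x)-G(x))^2\big\}^{1/2}.
\]
Thus $\bias(G_n)=0$ and $\rmse(G_n)=1/(2\sqrt n)$. All our lower bounds remain true if $G$ is required to have a density. Logarithms are natural.

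\subsection{Smooth Estimation}

We call $T$ continuous if $x\mapsto T(x)$ is continuous with probability one.

\begin{thm}\label{smooth}
(a) Every sequence of continuous estimators with $\rmse(T)=O(n^{-1/2})$ satisfies
\[
\bias(T)\ge\frac{1-o(1)}{4n\log n}.
\]
(b) There are infinitely differentiable estimators with
\[
\bias(T)\le\frac{2+o(1)}{n\log n}
\]
and $\sup_x|T(x)-G_n(x)|=o(n^{-1/2})$, uniformly over all samples of distinct values.
\end{thm}

The estimator in (b) therefore has the same limit process and asymptotic confidence bands as $G_n$. To describe it, let $X_{(1)}<\dots<X_{(n)}$ be the order statistics and let $\Psi$ be an infinitely differentiable distribution function with $\Psi(0)=0$ and $\Psi(1)=1$. Then
\begin{equation}\label{Tsmooth}
T(x)=\frac12+\frac1n\sum_{g=1}^{n-1}(a_{g-1}-a_g)\sum_{i=1}^{n-g}
\Big[\Psi\Big(\frac{x-X_{(i)}}{X_{(i+g)}-X_{(i)}}\Big)-\frac12\Big],
\end{equation}
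where $a_0=1,a_1,\dots,a_{n-1}$ are fixed weights. The choice $a_1=a_2=\dots=0$ interpolates between neighbouring order statistics. Our weights are the Bernstein coefficients of the square of a Legendre kernel.

\subsection{Disclosure Risk}

A \emph{cell of level $m$} is an interval $[j2^{-m},(j+1)2^{-m})$ contained in $[0,1)$. Let $d=2^{-m}$, and let $S$ be a set of individuals. Under the law $P_{S,m}$, a cell $J$ of level $m$ is chosen uniformly. The data are then drawn independently, uniformly on $J$ for members of $S$ and uniformly on $[0,1)$ for the others. Define
\[
R_k(d)=\max_{1\le|S|\le k}\ \max_{i\in S}\ \sup_\tau\ P_{S,m}\big[\,|\tau(Z)-X_i|<d\,\big].
\]
For $k=1$ the data are i.i.d.\ uniform, and $R_1(d)$ is the disclosure risk of \cite{GR} for the best intruder $\tau$. Larger $k$ measures the protection of a value nearly shared by at most $k$ people, in the spirit of $k$-anonymity \cite{Sw}.

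A blind guess succeeds with probability $2d$. We call a masking method \emph{$k$-safe} if $R_k(d)\le d^{1-o(1)}$ as $d\to0$ with $n$ fixed. This is a weak requirement, so the lower bounds below apply widely.

The \emph{recursive histogram of capacity $K$} starts from $[0,1)$ and keeps halving every cell that contains more than $K$ data values. It publishes the final cells and their counts.

\begin{thm}\label{risk}
The recursive histogram of capacity $k+1$ has $R_k(d)\le6nd$, even if the intruder also knows every value outside $S$. In particular it is $k$-safe.
\end{thm}

The histogram carries no labels. So against an intruder who sees only the release, it is also at least as safe as complete swapping, at every $d$.

\subsection{Estimation from Masked Data}

Fix a finite $M\ge\sqrt n$, and let $\beta$ be the infimum of $\bias(T)$ over all $k$-safe masking methods and all estimators with $\rmse(T)\le M/n$. Put
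\[
L=\min\{\log M,\,n\},\qquad \beta^*=\frac{k}{2n}\min\Big\{1,\frac{k}{2L}\Big\}.
\]

\begin{thm}\label{main}
Let $1\le k\le\min\{M,n\}-1$.

(a) There are absolute constants $c,C,n_0>0$ such that $c\beta^*\le\beta\le C\beta^*$ for $n\ge n_0$. With $k=1$, the same bounds hold for the least bias of continuous estimators with $\rmse(T)\le M/n$.

(b) Let $n,k\to\infty$. Then $\beta/\beta^*\to1$ if $k/L\to\infty$, and also if $k/L\to0$ and $L/n\to0$.

The upper bounds on $\beta$ are achieved using the recursive histogram of capacity $k+1$.
\end{thm}

For $M=\sqrt n$ we have $2L=\log n$, which gives the formula in the abstract. Allowing any polynomial increase in the r.m.s.e.\ changes the least bias by only a constant factor. Even an arbitrarily large finite r.m.s.e.\ leaves a bias of order $k^2/n^2$.

\subsection{Estimation by a Distribution Function}

One may want $T$ itself to be a distribution function, for example in order to draw synthetic data from it. The logarithmic gain is then lost.

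\begin{thm}\label{proper}
Let $1\le k<n$, and let $T$ be a distribution function with probability one. Suppose that $k=1$ and $T$ is continuous, or that $T$ is computed from a release with $R_k(d)\to0$ as $d\to0$. Then
\[
\bias(T)\ge\frac{k}{20n},\qquad\text{and}\qquad \bias(T)\ge(1-o(1))\frac{k}{2n}\quad\text{as }k\to\infty .
\]
The recursive histogram of capacity $k+1$ yields a distribution function with bias at most $(k+1)/(2n)$.
\end{thm}

\section{Application to Conditional Masking}

In conditional masking, each row $i$ independently receives the value of a uniformly chosen other row with probability $p$. Otherwise it receives $X_i$ plus normal noise. The guess $\tau=Z_2$ equals $X_1$ with probability $p/(n-1)$, so the method is not $1$-safe. By Theorem \ref{main}, no redesign can make it $1$-safe and keep an unbiased estimator of finite r.m.s.e.

Now consider smooth estimation. With a fixed bandwidth, $T_b$ is a bounded, uniformly continuous function of the released values. Its mean is then nearly the same for two distributions concentrated just to the left and just to the right of $x$, so its worst-case bias is at least $1/2$. The next result shows how far this can be improved from the same release.

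\begin{cor}
Fix $0<p<1$. From conditionally masked data one can compute an infinitely differentiable estimator with r.m.s.e.\ $O(n^{-1/2})$ and bias $O(1/(n\log n))$. No continuous estimator with r.m.s.e.\ $O(n^{-1/2})$ has bias of smaller order.
\end{cor}

\begin{proof}
The lower bound is Theorem \ref{smooth}(a). Let $n'$ be the number of records chosen as donors at least twice. Almost surely their values are exactly the values repeated in the release. Given the choices of donors, they form an i.i.d.\ sample from $G$. We have $En'/n\to1-(1+p)e^{-p}>0$, and changing the choice of one row changes $n'$ by at most one. By the bounded differences inequality there is $c_p>0$ such that $n'\ge c_pn$ outside an event of exponentially small probability. Apply Theorem \ref{smooth}(b) to the $n'$ repeated values when $n'\ge c_pn$, and report the constant $1/2$ otherwise.
\end{proof}

\section{Conclusion}

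With finite r.m.s.e., exact unbiasedness for every continuous distribution is incompatible both with smoothness and with $1$-safety. At the usual accuracy, the bias that must be accepted is smaller by a factor of order $\log n$ than that of interpolation. Reaching it requires an estimator that is not a distribution function.

These are worst-case results. The hard distributions put a small mass on a very short interval, and the lower bounds do not apply if a bound on the density is known. Also, $k$-safety is much weaker than differential privacy. We have not found the leading constant for fixed $k$, or for $k$ comparable to $\log n$. For continuous estimators, Theorem \ref{smooth} places it between $1/4$ and $2$.

\section{Appendix}

We first prove four lemmas. The first two give the lower bounds and the last two give the estimators. For $S\subseteq\{1,\dots,n\}$ write $\omega_S(z)=z^{|S|}(1-z)^{n-|S|}$.

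The first lemma reduces the problem to estimating a binomial proportion by a statistic that vanishes whenever the count is at most $k$.

\begin{lem}\label{reduce}
Let $\rmse(T)<\infty$ and $b=\bias(T)$. Assume one of the following:
\begin{enumerate}
\item[(A)] $k=1$ and $T$ is continuous;
\item[(B)] $T$ is computed from a $k$-safe release;
\item[(C)] $T$ is a distribution function computed from a release with $R_k(d)\to0$.
\end{enumerate}
Then there are real numbers $c_S$, with $c_S=0$ for $|S|\le k$, such that $Q(z)=\sum_S\omega_S(z)c_S$ satisfies
\begin{equation}\label{binom}
|Q(u)-u|\le2b,\qquad \sum_S\omega_S(u)(c_S-u)^2\le4\rmse(T)^2\qquad(0\le u\le1).
\end{equation}
If $T$ is nondecreasing, all the $c_S$ can be taken nonnegative.
\end{lem}

\begin{proof}
For a cell $I=[x_1,x_2)$ put $\Delta(I)=T(x_2)-T(x_1)$. Let $J$ be the random cell of level $m$, and let $J_\ell$ be the cell of level $\ell\le m$ containing it. Let $G_{u,J}$ be the mixture of the uniform law on $[0,1)$, with weight $1-u$, and the uniform law on $J$, with weight $u$. An i.i.d.\ sample from $G_{u,J}$ has law $\sum_S\omega_S(u)P_{S,m}[\,\cdot\mid J]$.

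Taking $u=1/2$ shows that
\[
E_{S,m}[T(x)^2\mid J]\le A^2:=2^n(1+\rmse(T))^2
\]
for all $x,S,m,J$. Hence $E_{S,m}\Delta(I)^2\le4A^2$ for every random cell $I$ that is independent of $Z$ given $J$.

Put $c_S^{\ell,m}=E_{S,m}\Delta(J_\ell)$. The mass that $G_{u,J}$ gives to $J_\ell$ is $u_\ell=u+(1-u)2^{-\ell}$. Averaging over $J$ and using Jensen's inequality, we get
\[
\Big|\sum_S\omega_S(u)c_S^{\ell,m}-u_\ell\Big|\le2b,\qquad
\sum_S\omega_S(u)(c_S^{\ell,m}-u_\ell)^2\le4\rmse(T)^2.
\]
The numbers $c_S^{\ell,m}$ are bounded, and they are nonnegative if $T$ is nondecreasing. It therefore suffices to find pairs $(\ell,m)$ with $\ell\to\infty$ along which $c_S^{\ell,m}\to0$ for all $|S|\le k$. The lemma then follows by passing to a convergent subsequence. For $S=\emptyset$ we always have $c_S^{\ell,m}=2^{-\ell}E_{S,m}[T(1)-T(0)]\to0$.

In case (A) take $\ell=m$. Under $P_{\{i\},m}$ the data are i.i.d.\ uniform and $J$ is the cell containing $X_i$. By continuity $\Delta(J)\to0$ almost surely. The second moments are bounded, so the means tend to $0$.

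In case (C) also take $\ell=m$. An intruder who draws $\tau$ from $T$ succeeds with probability at least $E_{S,m}\Delta(J)$, and randomizing cannot beat the best deterministic rule. So $0\le c_S^{m,m}\le R_k(2^{-m})\to0$.

In case (B) we use the chain rule for mutual information $\mathcal I$. The intruder may guess the midpoint of the most probable cell. So for $1\le|S|\le k$ the conditional entropy of $J$ satisfies
\[
H(J\mid Z)\ge-\log E\max_I P[J=I\mid Z]\ge-\log R_k(2^{-m}),
\]
and hence $\mathcal I(J;Z)=o(m)$ under $P_{S,m}$. Fix an integer $g\ge1$. The sum of $\mathcal I(J_\ell;Z\mid J_{\ell-g})$ over $\ell=g,2g,\dots,\lfloor m/g\rfloor g$ and over these finitely many sets $S$ is $o(m)$. For large $m$ there is thus one $\ell\ge g$ for which this information is at most $1/g$ for all of them.

Given $J$, choose $J'$ uniformly among the $2^g$ cells of level $\ell$ in $J_{\ell-g}$, independently of $Z$. The information just bounded is the Kullback--Leibler divergence of the law of $(J_\ell,Z)$ from that of $(J',Z)$. By Pinsker's inequality the two pairs can be coupled so as to differ with probability at most $g^{-1/2}$. Cauchy--Schwarz then gives
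\[
|E\Delta(J_\ell)-E\Delta(J')|\le4Ag^{-1/4}.
\]
By telescoping, $E\Delta(J')=2^{-g}E\Delta(J_{\ell-g})$. Therefore $|c_S^{\ell,m}|\le4Ag^{-1/4}+2^{1-g}A$. Let $g\to\infty$.
\end{proof}

\begin{lem}\label{lower}
In the setting of Lemma \ref{reduce}, suppose that $b\le1$, that $\rmse(T)\le M/n$ with $M\ge\sqrt n$, and that $L=\min\{\log M,n\}\ge6$. Put
\[
F(\zeta)=\sin^2(\zeta/2)-Q\big(\sin^2(\zeta/2)\big),\qquad \gamma(y)=e^{2y}\,\frac{1-y}{1+y}.
\]
(i) We have $|F|\le2b$ on the real line, and $|F(\xi+i\eta)|\le\frac3n e^{L+n\eta^2/2}$ for all real $\xi,\eta$.

(ii) If $k\le L/2$, then for every $0<y<1$,
\begin{equation}\label{low}
b\ge\frac{k^2}{4nL}(1-y^2)\Big(1-\frac{k^2}{6nL}-2\Big[\frac{L+k}{L-k}\,\gamma(y)\Big]^k\Big).
\end{equation}
In particular $b\ge c_0k^2/(nL)$ for an absolute constant $c_0>0$.
\end{lem}

\begin{proof}
(i) The first bound is in \eqref{binom}. For complex $z$ put $\kappa=|z|+|1-z|$ and $u=|z|/\kappa$. Then $|\omega_S(z)|=\kappa^n\omega_S(u)$. Since $z=\sum_S\omega_S(z)|S|/n$, Cauchy--Schwarz and \eqref{binom} give
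\[
|z-Q(z)|\le\kappa^n\sum_S\omega_S(u)\Big(\Big|\frac{|S|}n-u\Big|+|c_S-u|\Big)
\le\kappa^n\Big(\frac1{2\sqrt n}+\frac{2M}n\Big)\le\frac{3M}n\kappa^n .
\]
For $z=\sin^2((\xi+i\eta)/2)$ we have $\kappa=\cosh\eta\le e^{\eta^2/2}$. This proves the second bound when $L=\log M$. When $L=n$, use instead that $F$ is a trigonometric polynomial of degree at most $n$, bounded by $2$ on the real line. Thus
\[
|F(\xi+i\eta)|\le2e^{n|\eta|}\le2e^{n/2+n\eta^2/2}\le\tfrac3ne^{n+n\eta^2/2}.
\]

(ii) Put $h=\sqrt{2L/n}$ and $r=kh/L$, so that $r^2/8=k^2/(4nL)$. We may assume $b\le r^2/8$, since otherwise \eqref{low} holds. As $Q$ has a zero of order at least $k+1$ at $0$, the entire function
\[
w(\zeta)=\frac{4Q(\sin^2(\zeta/2))}{\zeta^2}=\Big(\frac{\sin(\zeta/2)}{\zeta/2}\Big)^2-\frac{4F(\zeta)}{\zeta^2}
\]
has a zero of order at least $2k$ there. For real $\zeta$ with $|\zeta|\ge r$ we have $|w|\le1+8b/r^2\le2$. On the lines $|\operatorname{Im}\zeta|=h$, part (i) gives $|w|\le e^h+(6/L)e^{2L}\le2e^{2L}$.

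Let $\Omega$ be the strip $|\operatorname{Im}\zeta|<h$ with the two real half-lines $|\zeta|\ge r$ removed. On $\Omega$ let $v(\zeta)=\sqrt{1-\zeta^2/r^2}$, with positive real part. The function $1-v$ vanishes only at $0$, where it has a double zero. Hence
\[
\widetilde w=w\,\Big(\frac{1+v}{1-v}\Big)^k e^{-2kv}
\]
is analytic on $\Omega$, and it tends to $0$ at infinity.

On the removed half-lines $v$ is purely imaginary, so $|\widetilde w|\le2$ there. The identity $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ shows that adding $1$ to $z$ does not decrease $\operatorname{Re}\sqrt z$. On the edges of the strip we therefore have $\operatorname{Re}v\ge h/r=L/k$, and so
\[
|e^{-2kv}|\le e^{-2L},\qquad \Big|\frac{1+v}{1-v}\Big|\le1+\frac{2}{|v-1|}\le\frac{L+k}{L-k}.
\]
By the maximum principle, $|\widetilde w|\le2\big(\frac{L+k}{L-k}\big)^k$ on $\Omega$. At $\zeta=r\sqrt{1-y^2}$ we have $v=y$, so $|w(\zeta)|\le2\big[\frac{L+k}{L-k}\gamma(y)\big]^k$. At this point,
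\[
2b\ge F(\zeta)\ge\frac{\zeta^2}4\Big(1-\frac{\zeta^2}{12}-|w(\zeta)|\Big),
\]
which gives \eqref{low}. For the last claim fix $y$ with $\gamma(y)\le1/12$, and note that $\frac{L+k}{L-k}\le3$ and $\frac{k^2}{6nL}\le\frac1{24}$.
\end{proof}

We turn to the estimators. To weights $a_0,\dots,a_{n-1}$ associate the polynomial
\begin{equation}\label{bern}
f(u)=\sum_{j=0}^{n-1}a_j\binom{n-1}{j}u^j(1-u)^{n-1-j}.
\end{equation}
Every polynomial of degree less than $n$ has exactly one such expansion. Moreover $a_0=\dots=a_{K-1}=1$ if and only if $f(u)=1+O(u^K)$ at $0$.

\begin{lem}\label{near}
Fix $x$ and a measurable real function $\rho$ that does not depend on the data. Arrange the sample in increasing order of $\rho(X_i)$, breaking ties at random, and number the positions $0,\dots,n-1$. Put $s_j=1$ if the value in position $j$ is at most $x$, and $s_j=-1$ otherwise. Then
\begin{equation}\label{Tnear}
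T(x)=\frac12+\frac1{2n}\sum_{j=0}^{n-1}(1-a_j)s_j
\end{equation}
satisfies
\[
|T(x)-G_n(x)|\le\frac1{2n}\sum_j|a_j|,\qquad |E\,T(x)-G(x)|\le\frac12\int_0^1|f(u)|\,du .
\]
\end{lem}

\begin{proof}
We have $T(x)=G_n(x)-\frac1{2n}\sum_ja_js_j$, which gives the first bound. Let $U_i$ be the randomized probability integral transform of $\rho(X_i)$. The pairs $(X_i,U_i)$ are i.i.d., each $U_i$ is uniform, and ordering by $U_i$ gives the stated arrangement. Given $(X_1,U_1)$, the position of $X_1$ is $Bin(n-1,U_1)$. Hence
\[
E\sum_ja_js_j=n\,E\big[(2\cdot\mathbf 1\{X_1\le x\}-1)f(U_1)\big],
\]
and the second bound follows.
\end{proof}

\begin{lem}\label{weights}
Let $n\ge3$, and take either of the following sets of parameters, where $D,K,l,W$ are integers:
\begin{enumerate}
\item[(i)] $K=1$, $D\ge0$, $N=2D$ and $\mu=(D+1)^{-2}$;
\item[(ii)] $K\ge1$, $l\ge1$, $W\ge3$, $N=K+2l+2W$ and $\mu=\dfrac{K^2}{4l^2}+\dfrac{10}{W^2}$.
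\end{enumerate}
If $N<n$, there are weights with $a_0=\dots=a_{K-1}=1$ and
\begin{equation}\label{size}
\int_0^1|f|\le\mu,\qquad \sum_j|a_j|\le2n\mu\sqrt{\log n}\,\exp\Big\{\frac{N^2+2N}{2(n-N)}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
We first construct $f$ of degree at most $N$ with
\begin{equation}\label{goal}
f(u)=1+O(u^K),\qquad \int_0^1|f|\le\mu,\qquad \int_0^1uf(u)^2\,du\le\mu^2 .
\end{equation}
The formulas for Legendre and Jacobi polynomials used here are in \cite[Chapter IV]{Sz}, and both constructions are modelled on the classical extremal problems in \cite[Chapter VII]{Sz}.

In case (i) let $P_j$ be the Legendre polynomials and take $f=q^2$, where
\[
q(u)=\frac1{(D+1)^2}\sum_{j=0}^D(2j+1)P_j(1-2u)=\frac{P_D(1-2u)-P_{D+1}(1-2u)}{2(D+1)u}.
\]
The second expression is the Christoffel--Darboux formula. We have $q(0)=1$, and $\int_0^1q^2=\mu$ by orthogonality. Laplace's formula states that $P_j(t)=\frac1\pi\int_0^\pi(t+i\sqrt{1-t^2}\cos\varphi)^j\,d\varphi$. For $t=1-2u$, the base of this power has modulus at most $1$ and lies within $2\sqrt u$ of $1$. Hence $|P_D(t)-P_{D+1}(t)|\le2\sqrt u$. So $uf(u)\le\mu$, and \eqref{goal} follows.

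In case (ii) put $\alpha=K-1$, and let $\pi_j$ be the orthonormal polynomials for the weight $u^\alpha$ on $[0,1]$. They satisfy $u\pi_j=A_{j+1}\pi_{j+1}+B_j\pi_j+A_j\pi_{j-1}$, where, for $j\ge1$ and $t=2j+\alpha$,
\[
A_j=\frac14\Big(1-\frac{\alpha^2}{t^2}\Big)\Big(1-\frac1{t^2}\Big)^{-1/2},\qquad
B_j=\frac12+\frac{\alpha^2}{2t(t+2)}.
\]
For $j\ge l$ it follows that $|A_j-\frac14|\le K^2/(16l^2)$ and $|B_j-\frac12|\le K^2/(8l^2)$.

Put $\chi_j=\sin^2(\pi(j-l)/W)$ for $l\le j\le l+W$, and $\chi_j=0$ otherwise. Let $q=\sum_j(-1)^j\chi_j\pi_j$. In the norm of $L^2(u^\alpha du)$ we have $\|q\|^2=3W/8$. Up to sign, the coefficient of $\pi_j$ in $uq$ is
\[
\tfrac14(2\chi_j-\chi_{j-1}-\chi_{j+1})+(B_j-\tfrac12)\chi_j-(A_j-\tfrac14)\chi_{j-1}-(A_{j+1}-\tfrac14)\chi_{j+1}.
\]
At most $W+1$ of the second differences are nonzero, and each is at most $2\pi^2/W^2$ in absolute value. The triangle inequality gives
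\[
\frac{\|uq\|}{\|q\|}\le\frac{\pi^2}{2W^2}\sqrt{\frac{8(W+1)}{3W}}+\frac{K^2}{4l^2}\le\mu .
\]
Let $V$ have density $u^\alpha q(u)^2/\|q\|^2$ on $[0,1]$, so that $EV^2\le\mu^2$. Take $f(u)=P[V>u]$. This is a polynomial of degree at most $N$ with $f=1+O(u^K)$ and $0\le f\le1$. Also $\int f=EV\le\mu$ and $\int uf^2\le EV^2/2\le\mu^2$. This proves \eqref{goal}.

It remains to bound the coefficients in \eqref{bern}. We use a weighted form of the Bernstein--Durrmeyer operator, whose spectrum in the unweighted case was found by Derriennic \cite{De}. Let $U$ have density $2u$ on $[0,1]$, and given $U$ let $Y$ be $Bin(n-1,U)$. Then
\[
P[Y=j]=\frac{2(j+1)}{n(n+1)},\qquad E[U^t\mid Y]=\prod_{i=0}^{t-1}\frac{Y+2+i}{n+2+i}.
\]
The map $\mathcal Ba=E[a_Y\mid U]$ between the two $L^2$ spaces has adjoint $\mathcal B^*f=E[f(U)\mid Y]$. The self-adjoint operator $\mathcal B\mathcal B^*$ maps polynomials of degree $t<n$ to polynomials of degree $t$. Comparing leading coefficients shows that its eigenvalues on polynomials of degree at most $N$ are
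\[
\lambda_t=\prod_{i=0}^{t-1}\frac{n-1-i}{n+2+i},\qquad 0\le t\le N.
\]
The smallest satisfies $\log(1/\lambda_N)\le\sum_{i<N}\frac{3+2i}{n-1-i}\le\frac{N^2+2N}{n-N}$. Equation \eqref{bern} says that $\mathcal Ba=f$. By uniqueness $a=\mathcal B^*(\mathcal B\mathcal B^*)^{-1}f$, so $Ea_Y^2\le\lambda_N^{-1}Ef(U)^2$. With \eqref{goal} this gives
\[
\sum_j(j+1)a_j^2\le n(n+1)\mu^2/\lambda_N .
\]
Cauchy--Schwarz and $\sum_{j<n}1/(j+1)\le1+\log n$ now give \eqref{size}.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{smooth}}}

\begin{proof}
(a) Apply Lemmas \ref{reduce} and \ref{lower} with $k=1$ and with $M$ a suitable constant multiple of $\sqrt n$. Then $L=\frac12\log n+O(1)$ and $b\ge c_0/(nL)$. Put $h=\sqrt{2L/n}$ and
\[
\phi_n(\zeta)=\frac{1}{2b}\,F\Big(\frac{h\zeta}{2L}\Big).
\]
This function is bounded by $1$ on the real line, and by $\frac{3L}{2c_0}e^{2L}$ on the lines $|\operatorname{Im}\zeta|=2L$. By the three-lines theorem, $|\phi_n(\zeta)|\le e^{(1+o(1))|\operatorname{Im}\zeta|}$ between these lines. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire $\phi$ with $|\phi(\zeta)|\le e^{|\operatorname{Im}\zeta|}$.

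Bernstein's inequality \cite[Chapter 11]{Bo} says that if an entire function of exponential type at most $1$ is bounded by $1$ on the real line, then so are all its derivatives. Hence $\limsup|\phi_n''(0)|\le1$. Since $F(\zeta)=\zeta^2/4+O(\zeta^4)$, we have $\phi_n''(0)=1/(8nLb)$. This proves (a).

(b) We first show that, whenever $a_0=1$, the estimator \eqref{Tsmooth} satisfies both bounds of Lemma \ref{near}. Fix $x$ and $0<\theta<1$. Apply that lemma with $\rho(t)=(1-\theta)(x-t)$ for $t\le x$ and $\rho(t)=\theta(t-x)$ for $t>x$. For a sample of distinct values, ties occur for only finitely many $\theta$, which we may ignore.

Let $1\le g<n$. The first $g$ values in the arrangement are those in some interval $[x-r/(1-\theta),\,x+r/\theta]$. They are therefore consecutive order statistics $X_{(\nu+1)},\dots,X_{(\nu+g)}$, and $\nu=\#\{j\ge g:s_j=1\}$. Comparison with the endpoints of the interval shows that $(1-\theta)X_{(i)}+\theta X_{(i+g)}$ is less than $x$ for $i\le\nu$ and greater than $x$ for $i>\nu$. Thus
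\[
\frac12\sum_{j\ge g}s_j=\sum_{i=1}^{n-g}\Big[\mathbf 1\Big\{\theta\le\frac{x-X_{(i)}}{X_{(i+g)}-X_{(i)}}\Big\}-\frac12\Big].
\]
Substitute $1-a_j=\sum_{g=1}^j(a_{g-1}-a_g)$ in \eqref{Tnear} and average over $\theta$ with distribution $\Psi$. The result is \eqref{Tsmooth}, and averaging preserves both bounds.

Now fix $0<\delta<1$ and use Lemma \ref{weights}(i) with $D=\lfloor\frac12(1-\delta)\sqrt{n\log n}\rfloor$. We get
\[
\bias(T)\le\frac\mu2\le\frac{2}{(1-\delta)^2n\log n},\qquad
\sum_j|a_j|\le n^{(1-\delta)^2/2+o(1)}=o(\sqrt n).
\]
Letting $\delta$ tend to $0$ sufficiently slowly proves (b).
\end{proof}

\subsection{\underline{Proof of Theorem \ref{risk}}}

\begin{proof}
Fix $S$ with $|S|\le k$ and $i\in S$, and condition on the values outside $S$. Let $\mathcal P$ be the partition obtained by repeatedly halving every cell that contains at least two of those values. A cell halved by the histogram contains at least $k+2$ values, so it is also halved in $\mathcal P$. The release therefore depends on the values in $S$ only through the cells of $\mathcal P$ that contain them.

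Let $I\in\mathcal P$ have length at least $d$. If $X_i\in I$, then $J\subseteq I$, so all the values in $S$ lie in $I$ and $\tau$ equals a constant $\tau_I$. Since $X_i$ is uniform, $I$ contributes at most $2d$ to the probability of success. A shorter cell contributes at most its length. Hence $R_k(d)$ is at most the largest value of $2d\,E|\mathcal P|$ over $S$.

Finally, $|\mathcal P|$ is one more than the number of halved cells, so
\[
E|\mathcal P|\le1+\sum_{\ell\ge0}\min\Big\{2^\ell,\binom n2 2^{-\ell}\Big\}\le1+(2n-1)+n=3n,
\]
where the sum is split according to whether $2^\ell\le n$.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{main}}}

\begin{proof}
Since $L\ge\frac12\log n$, we may assume that $L$ is large.

\emph{Lower bounds.} We may assume $b=\bias(T)\le1$. Apply Lemma \ref{reduce}, in case (B) for masked data and in case (A) for continuous estimators.

For $k\le L/2$, Lemma \ref{lower} gives $b\ge c_0k^2/(nL)$. Suppose also that $k\to\infty$ and $k/L\to0$. We have $\gamma(y)<1$ for every $0<y<1$, because $\log\gamma(y)=2(y-\operatorname{artanh}y)$. So for fixed $y$ the last factor in \eqref{low} tends to $1$. Letting $y\to0$ gives $b\ge(1-o(1))k^2/(4nL)$.

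For $L/2<k<4L$, use Lemma \ref{lower} with $\lfloor L/2\rfloor$ in place of $k$. This gives $b\ge ck/n$.

For $k\ge4L$ we have $L<n$, so $M=e^L$. Fix $0<y<1$ and put $u=yk/n$. Chernoff's bound gives
\[
\varepsilon:=P[Bin(n,u)>k]\le(ye^{1-y})^k .
\]
Since $c_S=0$ for $|S|\le k$, Cauchy--Schwarz and \eqref{binom} give $Q(u)\le u\varepsilon+2M\sqrt\varepsilon/n$. Therefore
\[
b\ge\frac{yk}{2n}(1-\varepsilon)-\frac{e^L\sqrt\varepsilon}{n}.
\]
For $y=1/4$ we have $\sqrt\varepsilon\le e^{-0.3k}$, so $b\ge ck/n$. If $k/L\to\infty$, then $e^L\sqrt\varepsilon\to0$ for every fixed $y$. Letting $y\to1$ gives $b\ge(1-o(1))k/(2n)$.

\emph{Upper bounds.} Release the recursive histogram of capacity $K=k+1$, which is $k$-safe by Theorem \ref{risk}. Put $T(x)=0$ for $x<0$ and $T(x)=1$ for $x\ge1$. For $0\le x<1$ use \eqref{Tnear} with $a_0=\dots=a_{K-1}=1$. Take $\rho(t)$ to be the length of the smallest cell containing both $t$ and $x$, with $\rho(x)=0$.

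This estimator can be computed from the release. The values in the published cell $I$ containing $x$ come first in the arrangement. There are at most $K$ of them, so their coefficients $1-a_j$ vanish. The other values come in blocks, one for each cell strictly containing $I$. A block consists of the values in the half of that cell which does not contain $x$. That half lies on one side of $x$ and is a union of published cells. So the size and sign of every block are known.

By Lemma \ref{near}, $\bias(T)\le\frac12\int|f|$. If $\sum_j|a_j|\le M$, then also $\rmse(T)\le\frac1{2\sqrt n}+\frac M{2n}\le\frac Mn$. The same holds for the smooth estimator \eqref{Tsmooth} with the same weights. It remains to choose them.

If $K>L/10$, take $a_j=0$ for $j\ge K$. Then $\sum_j|a_j|=K\le M$ and $\int|f|=K/n$. This proves the upper bound in (a) for this range, and that in (b) when $k/L\to\infty$.

If $K\le L/10$, use Lemma \ref{weights}(ii) with $l=W=\lfloor\sqrt{nL}/10\rfloor$. Then $N\le\frac12\sqrt{nL}\le n/2$ and $\mu=O(k^2/(nL))$. By \eqref{size}, $\sum_j|a_j|=O(L^{3/2}e^{L/4})$, which is at most $M$ for $n\ge n_0$. This completes (a).

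Finally let $k\to\infty$, $k/L\to0$ and $L/n\to0$. Fix $0<\delta<1/3$ and take
\[
l=\big\lfloor(1-3\delta)\sqrt{nL/2}\big\rfloor,\qquad W=\big\lfloor\delta\sqrt{nL/2}\big\rfloor .
\]
Eventually $N\le(1-\delta)\sqrt{2nL}=o(n)$. So \eqref{size} gives $\sum_j|a_j|\le e^{((1-\delta)^2+o(1))L}\le M$, and
\[
\bias(T)\le\frac\mu2=\frac{k^2}{4nL}\big[(1-3\delta)^{-2}+o(1)\big].
\]
Letting $\delta\to0$ completes (b).
\end{proof}

\subsection{\underline{Proof of Theorem \ref{proper}}}

\begin{proof}
Here $\rmse(T)\le1$, so Lemma \ref{reduce} applies in case (A) or (C), and all $c_S\ge0$. Hence
\[
\frac{Q(u)}{u^{k+1}(1-u)^{n-k-1}}=\sum_{|S|>k}c_S\Big(\frac u{1-u}\Big)^{|S|-k-1}
\]
is nondecreasing on $(0,1)$. For $0<y<1$ it follows that
\[
Q\Big(\frac{yk}n\Big)\le y^{k+1}\Big(1+\frac{(1-y)k}{n-k}\Big)^{n-k-1}Q\Big(\frac kn\Big)\le\vartheta\,Q\Big(\frac kn\Big),
\qquad \vartheta=y\,(ye^{1-y})^k .
\]
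By \eqref{binom}, $yk/n-2b\le\vartheta(k/n+2b)$. That is,
\[
b\ge\frac k{2n}\cdot\frac{y-\vartheta}{1+\vartheta}.
\]
For $y=1/4$ we have $\vartheta<0.133$, so $b\ge k/(20n)$. For each fixed $y$, $\vartheta\to0$ as $k\to\infty$. Letting $y\to1$ gives the second lower bound.

For the upper bound and $0\le x<1$, let $nT(x)$ be the number of values in the published cells to the left of the cell containing $x$, plus half the number in that cell. Put $T(x)=0$ for $x<0$ and $T(x)=1$ for $x\ge1$. Then $T$ is a distribution function, and $|T-G_n|\le(k+1)/(2n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GR} D. Ghatak, B. K. Roy. \emph{Conditional Masking to Numerical Data}, 2018, arXiv:1807.05035; published in Journal of Statistical Theory and Practice.

\bibitem{DR} T. Dalenius, S. P. Reiss. \emph{Data-swapping: a technique for disclosure control}, 1982, Journal of Statistical Planning and Inference 6, 73--85.

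\bibitem{Fu} W. A. Fuller. \emph{Masking procedures for microdata disclosure limitation}, 1993, Journal of Official Statistics 9, 383--406.

\bibitem{Ro} M. Rosenblatt. \emph{Remarks on some nonparametric estimates of a density function}, 1956, Annals of Mathematical Statistics 27, 832--837.

\bibitem{Re} R. R. Read. \emph{The asymptotic inadmissibility of the sample distribution function}, 1972, Annals of Mathematical Statistics 43, 89--95.

\bibitem{Zi} R. Zieli\'nski. \emph{Kernel estimators and the Dvoretzky--Kiefer--Wolfowitz inequality}, 2007, Applicationes Mathematicae 34, 401--404.

\bibitem{DGJ} I. Dattner, A. Goldenshluger, A. Juditsky. \emph{On deconvolution of distribution functions}, 2011, Annals of Statistics 39; arXiv:1006.3918.

\bibitem{MMB} K. Mynbaev, C. Martins-Filho, C. Brown. \emph{Estimation of distribution functions, their jumps and interval probabilities under measurement error}, 2026, arXiv:2608.13152.

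\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, S. Vadhan. \emph{Differentially private release and learning of threshold functions}, 2015, IEEE Symposium on Foundations of Computer Science.

\bibitem{KM} G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. \emph{A bias-accuracy-privacy trilemma for statistical estimation}, 2023, arXiv:2301.13334.

\bibitem{CD} S. Chawla, C. Dwork, F. McSherry, A. Smith, H. Wee. \emph{Toward privacy in public databases}, 2005, Theory of Cryptography Conference.

\bibitem{Sa} R. J. Samworth. \emph{Optimal weighted nearest neighbour classifiers}, 2012, Annals of Statistics 40, 2733--2763.

\bibitem{JV} J. Jiao, K. Venkat, Y. Han, T. Weissman. \emph{Minimax estimation of functionals of discrete distributions}, 2015, IEEE Transactions on Information Theory 61.

\bibitem{WY} Y. Wu, P. Yang. \emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, 2016, IEEE Transactions on Information Theory 62.

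\bibitem{OSW} A. Orlitsky, A. T. Suresh, Y. Wu. \emph{Optimal prediction of the number of unseen species}, 2016, Proceedings of the National Academy of Sciences 113.

\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, Y. Wu. \emph{Sample complexity of population recovery}, 2017, arXiv:1702.05574.

\bibitem{Lo} G. G. Lorentz. \emph{Approximation by incomplete polynomials (problems and results)}, 1977, in Pad\'e and Rational Approximation, Academic Press.

\bibitem{Sw} L. Sweeney. \emph{$k$-anonymity: a model for protecting privacy}, 2002, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 10, 557--570.

\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition, 1975, American Mathematical Society.

\bibitem{De} M. M. Derriennic. \emph{Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es}, 1981, Journal of Approximation Theory 31, 325--343.

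\bibitem{Bo} R. P. Boas. \emph{Entire Functions}, 1954, Academic Press.

\end{thebibliography}
\end{document}
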